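\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\def\me{\mathrm e}
\def\dif{\mathrm d}
\def\R{\mathbb R}
\def\B{\mathbb B}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newenvironment{pf}[1]{\par\noindent\textbf{Proof of #1.}\ }{\hfill$\Box$\par\vspace{.1in}}

\begin{document}

\begin{titlepage}
\begin{center}
{\Large On the number of nuisance functions needed for doubly robust estimation in logistic partially linear models}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
In a logistic partially linear model with $d$ exposures in the linear component, doubly robust estimation is known to be possible with a second nuisance model for only $d$ conditional means. We ask whether fewer functions can suffice. The exposures are bounded, the second model concerns a fixed $k$-dimensional summary of the conditional distribution, and consistency is required uniformly over the unmodeled nuisance functions.
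If the other exposures have a joint density, then even the coefficient of a single exposure needs $k\ge d$, for every smooth summary that has an influence function and is variation independent of the outcome model. With $1\le k<d$ and pilot estimates of uniform error $\epsilon$, the smallest minimax error that such a summary can guarantee for this coefficient is of order $n^{-1/2}+\epsilon^3$. One nonlinear summary attains this order. Fewer than $d$ conditional means guarantee only $n^{-1/2}+\epsilon^2$, the same as no second model.
If instead the exposures take finitely many values, and the summary is a continuous function of their distribution among controls, then the least $k$ for given linear combinations of the coefficients is the least number of differences of exposure values that span these combinations.

\paragraph{Key words and phrases.} Double robustness; Logistic models; Minimax lower bounds; Nuisance parameterization; Odds ratio; Partially linear models.
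\end{titlepage}

\section{Introduction}

A doubly robust estimator protects against a wrong outcome model by means of a second nuisance model. The less this second model has to describe, the more useful the protection is. Suppose that we observe $n$ independent copies of $(Y,Z,X)$, with a binary response $Y$, exposures $Z\in\R^d$ and further covariates $X$, and that
\begin{align}
P(Y=1|Z,X)=\mbox{expit}\{\beta^\top Z+g(X)\} \label{eq:model}
\end{align}
for an unknown vector $\beta$ and an unknown function $g$. Chen (2007) and Tchetgen Tchetgen et al.~(2010) paired a model for $g$ with a model for the whole density of $Z$ given $X$ among the controls, that is, given $Y=0$. Tan (2019) reduced this to a model for the $d$ functions $f(X)=E(Z|Y=0,X)$. His estimating function
\begin{align}
\{Y\me^{-\beta^\top Z-g(X)}-(1-Y)\}\,\phi(X)\{Z-f(X)\}, \label{eq:tan}
\end{align}
with an arbitrary matrix weight $\phi$, has mean zero when either $g$ or $f$ is correct.

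We determine how much further this reduction can go. The question matters most when only one coefficient is of interest, say that of a treatment $Z_1$. One might hope to model only $E(Z_1|Y=0,X)$, or some better chosen single function. For bounded exposures, and with consistency understood uniformly, we obtain the following answers.

For the whole vector $\beta$, no continuous summary of the control distribution with fewer than $d$ components suffices (Proposition~\ref{pro:vector}). Our main result is that $d$ components are needed even for $\beta_1$ alone, provided that $(Z_2,\ldots,Z_d)$ has a density (Proposition~\ref{pro:main}). It covers all smooth summaries of the distribution of $(Y,Z)$ given $X$ that have influence functions and are variation independent of $(\beta,g)$. We also find the exact order of the error that remains with fewer components, and construct a scalar summary that attains it (Proposition~\ref{pro:upper}). For exposures with finitely many values the count can be smaller than $d$, and we find it exactly among continuous summaries of the control distribution (Proposition~\ref{pro:finite}).

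Previous negative results take the nuisance functions as given. Tchetgen Tchetgen et al.~(2010) ruled out double robustness in (\ref{eq:model}) with respect to the usual model for $Z$ given $X$. Robins \& Rotnitzky (2001) and Ying (2024) gave conditions for a given parameterization to admit a doubly robust estimating function. Closest to our question is the work of Young \& Shah (2024). Given features of an exposure whose conditional means can be estimated, they showed that influence functions not built from these features cannot be estimated locally uniformly. Their result restricts a class of methods, but does not bound the risk for $\beta$ or the number of features. We know of no earlier lower bound for $\beta$ that ranges over the choice of nuisance functions as well as over estimators. A similar counting question for loss functions is studied as elicitation complexity (Frongillo \& Kash 2021).

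Our emphasis on uniform consistency follows Robins \& Ritov (1997), and our risk is a version of the structure-agnostic risk of Balakrishnan et al.~(2023) and Jin \& Syrgkanis (2025). Those papers establish second-order errors as optimal for various functionals. Second-order upper bounds for (\ref{eq:model}) are in Liu et al.~(2021). Errors of higher order have been obtained in the partially linear model from a different assumption, namely independent non-Gaussian exposure noise (Mackey et al.~2018; Jin et al.~2025).

\section{Lower bounds} \label{sec:lower}

Let $X$ have a known nonatomic distribution. Let $\mu$ be a probability measure on $\R^d$ whose support is bounded and not contained in a hyperplane. Denote by $\B$ the space $L_\infty(\mu)$, by $\B_+$ its elements with positive essential infimum, and by $\mathcal D$ the densities in $\B_+$. If $p_x\in\mathcal D$ is the density of $Z$ given $Y=0$ and $X=x$, then under (\ref{eq:model}) the density of $(Y,Z)$ given $X=x$ is proportional to
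\begin{align}
\me^{y\{\beta^\top z+g(x)\}}p_x(z). \label{eq:joint}
\end{align}

A \emph{summary} is a map $T:\R^d\times\R\times\mathcal D\to\R^k$. We extend it to $p\in\B_+$ by normalizing $p$. The second nuisance model states that
\begin{align}
T\{\beta,g(x),p_x\}=\Gamma b(x)\quad\mbox{for all }x, \label{eq:working}
\end{align}
where $\Gamma$ is an unknown matrix and $b$ is a fixed bounded vector with first component 1 and $E\{b(X)b(X)^\top\}$ nonsingular. Tan's summary is $T=\int zp\,\dif\mu$, with $k=d$. Our lower bounds use only laws for which the left side of (\ref{eq:working}) is constant in $x$. Hence they hold for any working model that contains the constants.

A \emph{pilot} is a fixed triple $(\bar\beta,\bar g(x),\bar p_x)$, with $\bar p_x\in\mathcal D$ and with $\bar g(x)$, $\bar p_x$ and $1/\bar p_x$ uniformly bounded. One may think of it as an estimate from another sample. It is \emph{constant} if it does not depend on $x$. Let $\mathcal M(T,\epsilon)$ consist of the laws that satisfy (\ref{eq:joint}), (\ref{eq:working}) and
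\begin{align*}
|\beta-\bar\beta|\le\epsilon,\qquad \sup_x|g(x)-\bar g(x)|\le\epsilon,\qquad \sup_x\|p_x-\bar p_x\|_\infty\le\epsilon .
\end{align*}
For a target $C\beta$, where $C$ is a nonzero matrix, define
\begin{align*}
R_n(T,\epsilon)=\inf_{\hat\psi}\ \sup_{P\in\mathcal M(T,\epsilon)}E_P|\hat\psi-C\beta| ,
\end{align*}
with the infimum over all estimators. If $\inf_nR_n(T,\epsilon)>0$ for every $\epsilon>0$, then a correct model for $T$ does not give uniform consistency under even slight misspecification of $g$. In this sense $T$ does not permit doubly robust estimation.

Below, $c$ and $\epsilon_0$ are positive constants that may depend on $T$, $C$, $\mu$, $b$, the law of $X$ and the pilot, but not on $n$ or $\epsilon$. All proofs are in the Appendix. We begin by showing that each coefficient of interest costs at least one function.

\begin{pro} \label{pro:vector}
Let $T$ be a continuous function of $p$ alone, with $k<\mathrm{rank}(C)$. At every constant pilot, $R_n(T,\epsilon)\ge c\epsilon^2$ for all $n$ and all $\epsilon\le\epsilon_0$.
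\end{pro}

For $C=I$, this shows that Tan's count cannot be lowered. For one coefficient it gives only $k\ge1$, and a different argument is needed. Call $T$ \emph{regular} if it is four times continuously Fr\'echet differentiable on $\R^d\times\R\times\B_+$ and, at each point,
\begin{align}
D_pT[v]=\int\dot T(z)v(z)\,\dif\mu(z),\qquad v\in\B, \label{eq:regular}
\end{align}
where the $k$ components of the influence function $\dot T$ are linearly independent in $L_1(\mu)$. Linear independence is the form of variation independence that we use: $T$ can be moved in every direction while $(\beta,g)$ stays fixed. It excludes $T=g$, which would merely restate the outcome model.

Call a regular summary \emph{flat} if $D_p^2T[v,v]=0$ whenever $D_pT[v]=0$. This holds if each component is a ratio of two linear functionals of $p$, which may depend on $(\beta,g)$. Thus nonredundant means of bounded features of $Z$ are flat, whether they are taken given $(Y=0,X)$, given $(Y=1,X)$ or given $X$. Regular summaries may also involve nonlinear quantities such as variances and regression coefficients.

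\begin{pro} \label{pro:main}
Suppose that $(z_2,\ldots,z_d)$ has a Lebesgue density under $\mu$. Let the target be $(\beta_1,\ldots,\beta_q)$, where $1\le q\le d$, and let $T$ be regular with $1\le k<d$. For each $(\bar\beta,\bar g)\in\R^d\times\R$, there is an open dense set of $\bar p\in\mathcal D$ such that, at the constant pilot $(\bar\beta,\bar g,\bar p)$, for all $n$ and all $\epsilon\le\epsilon_0$,
\begin{itemize}
\item[(i)] $R_n(T,\epsilon)\ge c\epsilon^3$;
\item[(ii)] $R_n(T,\epsilon)\ge c\epsilon^2$ if $T$ is flat or if $k<q$.
\end{itemize}
Consequently, $\inf_nR_n(T,\epsilon)>0$ at every constant pilot and for every $\epsilon>0$.
\end{pro}

Three remarks are in order. First, $Z_1$ may be binary, continuous or mixed. For a binary treatment with $d-1$ continuous covariates in the linear component, the treatment coefficient needs as many nuisance functions as the whole vector. By (ii), omitting just one of Tan's $d$ means leaves an error of order at least $\epsilon^2$, and we shall see that this order is attainable with no second model.

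Second, the bound has a geometric explanation. When the nuisance functions vary rapidly in $x$, the data reveal only mixtures of the laws (\ref{eq:joint}). Mixing can imitate an exponential tilt of $p$, and hence a change in $\beta$. A tilt in $z_1$ usually changes $T$ and is therefore ruled out by (\ref{eq:working}). But this change can be cancelled in two ways: by tilting in the other exposures, or by mixing along a curved level set of $T$. Lemma~\ref{lem:span} shows that, when $k<d$, these two operations generically move $T$ in every direction. The use of curvature costs one power of $\epsilon$, which accounts for the difference between (i) and (ii).

Third, the same map $T$ is used at every $x$. Some such convention is needed for counting, since different summaries on different regions of the covariate space could otherwise be pasted into one function. The lower bounds concern neighborhoods of laws under which $X$ is independent of $(Y,Z)$. They apply to any larger class, but do not exclude identification from further assumptions, such as heteroscedasticity of $Z$ in $X$.

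\section{Attainability} \label{sec:upper}

By Proposition~\ref{pro:main}(ii), fewer than $d$ means cannot achieve the cubic order. We use instead the coefficient of an exponential tilt. Let $z_0=\int z\,\dif\mu$ and define
\begin{align*}
\theta(p)=\mathop{\rm argmin}_{t\in\R^d}\int\me^{-t^\top(z-z_0)}p\,\dif\mu ,\qquad
H(p)=\int(z-z_0)(z-z_0)^\top\me^{-\theta(p)^\top(z-z_0)}p\,\dif\mu .
\end{align*}
Tilting $p$ by $-\theta(p)$ moves its mean to $z_0$, as in entropy balancing (Hainmueller 2012). The map $\theta$ is smooth, with influence function
\begin{align*}
\dot\theta_p(z)=H(p)^{-1}(z-z_0)\me^{-\theta(p)^\top(z-z_0)},
\end{align*}
so any subvector of $\theta$ is a regular summary. The useful property is that $\theta(\me^{\beta^\top z}p)=\theta(p)+\beta$. Thus $\theta_j$ differs between cases and controls by exactly $\beta_j$, whatever the other coefficients are.

Take $T=(\theta_1,\ldots,\theta_q)$ and form the transformed exposure
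\begin{align*}
W=\theta(\bar p_X)+\dot\theta_{\bar p_X}(Z).
\end{align*}
For $j\le q$, let $\hat f_j(X)$ be the least-squares fit of $W_j$ on $b(X)$ among the controls, with the coefficients projected onto a sufficiently large fixed ball. For $j>q$, put $\hat f_j(X)=\theta_j(\bar p_X)$. Let $\hat\beta$ minimize $|\Psi_n(t)|$ over a sufficiently small fixed ball about $\bar\beta$, where, by analogy with (\ref{eq:tan}),
\begin{align}
\Psi_n(t)=\frac1n\sum_{i=1}^n\{Y_i\me^{-t^\top Z_i-\bar g(X_i)}-(1-Y_i)\}\{W_i-\hat f(X_i)\}. \label{eq:ee}
\end{align}
This estimator does not use $\epsilon$, and it uses $\bar p_x$ only through $\theta(\bar p_x)$ and $H(\bar p_x)$.

\begin{pro} \label{pro:upper}
Let the target be $(\beta_1,\ldots,\beta_q)$. At every pilot, constant or not, the following hold for all $n$ and all $\epsilon\le\epsilon_0$.
\begin{itemize}
\item[(i)] For any $T$, or with no second model, $R_n(T,\epsilon)\le c(n^{-1/2}+\epsilon^2)$.
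\item[(ii)] For $T=(\theta_1,\ldots,\theta_q)$, $R_n(T,\epsilon)\le c(n^{-1/2}+\epsilon^3)$, and $(\hat\beta_1,\ldots,\hat\beta_q)$ achieves this bound.
\item[(iii)] For $T=\int zp\,\dif\mu$, $R_n(T,\epsilon)\le cn^{-1/2}$.
\end{itemize}
\end{pro}

The new part is (ii). Parts (i) and (iii) are versions of results of Liu et al.~(2021) and Tan (2019), included for comparison.

At a constant pilot, a two-point comparison in $\beta$, with $g=\bar g$ and $p_x=\bar p$, gives $R_n\ge cn^{-1/2}$ whenever $\epsilon\ge n^{-1/2}$. Under the density assumption of Proposition~\ref{pro:main}, and for $n^{-1/2}\le\epsilon\le\epsilon_0$, we therefore have the following orders for $q$ coefficients.

\begin{center}
\begin{tabular}{lll}
\hline
Regular summaries allowed & Best minimax error & Rate $n^{-1/2}$ requires\\
\hline
$k<q$ & $n^{-1/2}+\epsilon^2$ & $\epsilon=O(n^{-1/4})$\\
$q\le k<d$, flat & $n^{-1/2}+\epsilon^2$ & $\epsilon=O(n^{-1/4})$\\
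$q\le k<d$ & $n^{-1/2}+\epsilon^3$ & $\epsilon=O(n^{-1/6})$\\
$k=d$ & $n^{-1/2}$ & no rate for $\epsilon$\\
\hline
\end{tabular}
\end{center}

\noindent In each row, some summary achieves the stated order at every pilot, and every summary has at least that error on a dense set of constant pilots. For a single coefficient, the first nuisance function improves the order, the next $d-2$ do not, and the $d$th removes the bias.

\section{Exposures with finitely many values}

Suppose now that $\mu$ is supported on $N$ points $z^1,\ldots,z^N$. In the subsample with $Z\in\{z^i,z^j\}$, model (\ref{eq:model}) holds with a binary exposure, coefficient $\beta^\top(z^i-z^j)$ and baseline function $g(X)+\beta^\top z^j$. Hence (\ref{eq:tan}), applied to this subsample, is doubly robust with respect to a model for $g$ with an intercept and a model for the single function
\begin{align}
P(Z=z^i\,|\,Z\in\{z^i,z^j\},Y=0,X). \label{eq:pair}
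\end{align}
Define $k^*(C)$ as the least number of differences $z^i-z^j$ whose linear span contains the rows of $C$. The next result shows that no continuous summary of the control distribution needs fewer functions than these pairwise comparisons.

\begin{pro} \label{pro:finite}
Suppose that $\mu$ has finite support.
\begin{itemize}
\item[(i)] If $T$ is a continuous function of $p$ alone with $k<k^*(C)$, then $\inf_nR_n(T,\epsilon)>0$ at every constant pilot and for every $\epsilon>0$.
\item[(ii)] Some summary with $k^*(C)$ components of the form (\ref{eq:pair}) satisfies $R_n(T,\epsilon)\le cn^{-1/2}$ at every pilot, for all $n$ and all $\epsilon\le\epsilon_0$.
\end{itemize}
\end{pro}

For example, if the support is $\{0,1\}^d$, each coefficient needs one function. For Lebesgue-almost every choice of $N>d$ support points, no $d-1$ differences span a coordinate vector, so each coefficient needs $d$ functions.

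As another example, let $Z$ be the dummy coding of a factor with $N=d+1$ levels, and let the target be a contrast $\sum_i\lambda_i\beta^\top z^i$, where $\sum_i\lambda_i=0$. A set of pairs spans this contrast exactly when the $\lambda_i$ sum to zero on each connected component of the graph formed by the pairs. Thus $k^*=N-m$, where $m$ is the largest number of blocks in a partition of the levels into zero-sum blocks. The highest-order interaction in a saturated model for $r$ binary factors needs exactly $2^{r-1}$ functions, whereas (\ref{eq:tan}) uses $2^r-1$.

\section{Conclusion}

For bounded exposures with a joint density, the $d$ conditional means of Tan (2019) are as few as uniform double robustness allows among regular summaries, even if only one coefficient is wanted. With fewer functions, a cubic error is the best that can be guaranteed, and one function per coefficient achieves it. For exposures with finitely many values, the count for continuous summaries of the control distribution is determined by pairs of exposure values. We have imposed no smoothness in $x$, and have not determined the rates under such smoothness. Nor does Proposition~\ref{pro:main} cover algebraically dependent exposures $Z_2,\ldots,Z_d$, such as several powers of one dose.

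\section{Appendix}

The first lemma is a standard mixture argument (cf.\ Robins \& Ritov 1997). Fix a constant pilot. A \emph{configuration} consists of a vector $\beta$ and finitely many pairs $(g_i,p_i)\in\R\times\B_+$, such that $T(\beta,g_i,p_i)$ does not depend on $i$, and such that $\beta$, $g_i$ and $p_i/\int p_i\,\dif\mu$ are within $\epsilon$ of $\bar\beta$, $\bar g$ and $\bar p$.

\begin{lem} \label{lem:mix}
If two configurations satisfy
\begin{align}
\sum_ip_i=\sum_ip_i',\qquad \me^{\beta^\top z}\sum_i\me^{g_i}p_i=\me^{\beta'^\top z}\sum_i\me^{g_i'}p_i', \label{eq:match}
\end{align}
then $R_n(T,\epsilon)\ge|C(\beta-\beta')|/2$ for every $n$.
\end{lem}

\begin{pf}{Lemma~\ref{lem:mix}}
Divide the covariate space into $M$ cells of equal probability. Give the cells independent labels, with label $i$ having probability proportional to $\int(1+\me^{\beta^\top z+g_i})p_i\,\dif\mu$. On a cell with label $i$, set $g(x)=g_i$ and $p_x=p_i/\int p_i\,\dif\mu$. This defines a prior on $\mathcal M(T,\epsilon)$, and the second configuration defines another.

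Given covariates in $n$ distinct cells, the pairs $(Y,Z)$ are independent under the first prior mixture, with density proportional to $\sum_i\me^{y(\beta^\top z+g_i)}p_i(z)$. By (\ref{eq:match}), the two mixtures agree on the event that the cells are distinct, which has probability at least $1-n^2/M$. By the triangle inequality, the two Bayes risks of any estimator sum to at least $(1-n^2/M)|C(\beta-\beta')|$. Let $M\to\infty$.
\end{pf}

\begin{pf}{Proposition~\ref{pro:vector}}
For small $\tau>0$, let $\delta$ range over the sphere of radius $\tau^2$ in the row space of $C$, and put
\[
p_\delta=\bar p\,\{1+\tau^{-1}\tanh(\delta^\top z/2)\},\qquad g_\pm=\bar g+\log(1\pm\tau).
\]
The sphere has dimension at least $k$. By the Borsuk--Ulam theorem, a continuous map from it to $\R^k$ takes the same value at some antipodal pair. Choose $\delta$ with $T(p_\delta)=T(p_{-\delta})$.

Take $\beta=\bar\beta$ with the pairs $(g_+,p_\delta)$ and $(g_-,p_{-\delta})$, and take $\beta'=\bar\beta+\delta$ with the pairs $(g_-,p_\delta)$ and $(g_+,p_{-\delta})$. Then (\ref{eq:match}) holds, because
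\[
(1\pm\tau)p_\delta+(1\mp\tau)p_{-\delta}=2\bar p\,\{1\pm\tanh(\delta^\top z/2)\}
\]
and the ratio of these two functions is $\me^{\delta^\top z}$. All points are within $O(\tau)$ of the pilot. Apply Lemma~\ref{lem:mix} with $\tau$ a small multiple of $\epsilon$.
\end{pf}

For Proposition~\ref{pro:main}, put $F=T(\bar\beta,\bar g,\cdot)$ and $V_p=\ker DF(p)$. Since $F$ is scale invariant, $p\in V_p$. Let $\mathcal L$ be the $d$-dimensional space of affine functions of $(z_2,\ldots,z_d)$, and define
\begin{align*}
\mathcal S_p=\mathrm{span}\{D^2F(p)[v,v]:v\in V_p\}+\{DF(p)[\ell p]:\ell\in\mathcal L\}\subset\R^k .
\end{align*}
The next lemma is the main step. The symmetric trilinear form in its proof is a classical device of projective differential geometry (cf.\ Griffiths \& Harris 1979).

\begin{lem} \label{lem:span}
Under the assumptions of Proposition~\ref{pro:main}, $\mathcal S_p=\R^k$ on an open dense subset of $\mathcal D$.
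\end{lem}

\begin{pf}{Lemma~\ref{lem:span}}
The space $\mathcal S_p$ is unchanged by scaling $p$, so we may work on $\B_+$. Near a given $p_0$, with $Q$ a right inverse of $DF(p_0)$, the operator
\begin{align}
\Pi_p=I-Q\{DF(p)Q\}^{-1}DF(p) \label{eq:proj}
\end{align}
is a projection onto $V_p$ and is $C^3$ in $p$. Replacing $v$ by $\Pi_pv$, we see that each vector in $\mathcal S_{p_0}$ extends to a $C^2$ function of $p$ with values in $\mathcal S_p$. Hence $\dim\mathcal S_p$ is lower semicontinuous, which gives openness.

Suppose that $\dim\mathcal S_p<k$ on a nonempty open set. We shall deduce that $k\ge d$.

\emph{Step 1: a normal field.} Choose $p_0\in\mathcal D$ at which $\dim\mathcal S_p$ takes its largest value on this set. Near $p_0$, the spaces $\mathcal S_p$ have a $C^2$ basis, so there is a $C^2$ unit vector $a(p)$ orthogonal to $\mathcal S_p$. Normalizing its argument, we take $a$ to be scale invariant. Put $u_p=a(p)^\top DF(p)$. By (\ref{eq:regular}), $u_p$ is a nonzero element of $L_1(\mu)$. Its derivatives also lie in $L_1(\mu)$, which is closed in the dual of $\B$. Write $\langle u,v\rangle=\int uv\,\dif\mu$.

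By the implicit function theorem, the level set of $F$ through $p_0$ has a local $C^4$ parameterization $\varphi(s)$, with $s$ in an open subset of $V=V_{p_0}$, such that $D\varphi(s)$ maps $V$ isomorphically onto $V_{\varphi(s)}$. Put $U(s)=u_{\varphi(s)}$. For all $s$, all $v,v'\in V$ and all $\ell\in\mathcal L$,
\begin{align}
\langle U,D\varphi[v]\rangle=0,\qquad \langle U,\ell\varphi\rangle=0,\qquad \langle DU[v],D\varphi[v']\rangle=0 . \label{eq:three}
\end{align}
The first two identities follow from the definitions. The left side of the third equals $a^\top D^2F[D\varphi[v],D\varphi[v']]$, which is zero by polarization.

Let $\mathcal E$ be the range of $DU(s)$. It annihilates $V_{\varphi(s)}$, so $e=\dim\mathcal E\le k$. It contains $U(s)$, because level sets of $F$ contain rays and $u_{tp}=u_p/t$. Fix $s$ at which the map
\[
M(s):V\times\mathcal L\to L_1(\mu),\qquad (v,\ell)\mapsto DU(s)[v]-\ell\,U(s),
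\]
has maximal rank; this rank is at most $k+d$. Write $u=U(s)$ and $p=\varphi(s)$. Let $\mathcal G$ be the span of $\mathcal E$, $\mathcal Lu$ and all $D^2U(s)[w,v]$ for $w,v\in V$.

\emph{Step 2: an upper bound for $\dim\mathcal G$.} The subspace
\[
\mathcal K=\{D\varphi[v']:v'\in V,\ DU[v']\in\R u\}
\]
has codimension $k+e-1$ in $\B$. We claim that $\mathcal G$ annihilates $\mathcal K$. For $\mathcal E$, this is the third identity in (\ref{eq:three}). Let $DU[v']=\lambda u$. Differentiating the second identity in the direction $v'$ gives
\[
\langle\ell u,D\varphi[v']\rangle=-\lambda\langle u,\ell p\rangle=0 .
\]
Differentiating the third identity shows that, for arbitrary $w,v,v'\in V$,
\[
\langle D^2U[w,v],D\varphi[v']\rangle=-\langle DU[v],D^2\varphi[w,v']\rangle .
\]
The left side is symmetric in $(w,v)$ and the right side in $(w,v')$, so this trilinear form is fully symmetric. When $DU[v']=\lambda u$, it therefore equals
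\[
-\langle DU[v'],D^2\varphi[w,v]\rangle=-\lambda\langle u,D^2\varphi[w,v]\rangle=\lambda\langle DU[w],D\varphi[v]\rangle=0,
\]
where the second equality comes from differentiating the first identity in (\ref{eq:three}). This proves the claim, and so
\begin{align}
\dim\mathcal G\le k+e-1. \label{eq:Gup}
\end{align}

\emph{Step 3: a lower bound for $\dim\mathcal G$.} By the density assumption, a nonzero polynomial $P$ in $(z_2,\ldots,z_d)$ is nonzero $\mu$-almost everywhere. Hence $P\mapsto Pu$ is injective. Put $\mathcal L_0=\{\ell\in\mathcal L:\ell u\in\mathcal E\}$ and $r=\dim\mathcal L_0$. Then $\mathcal L_0$ contains the constants, and
\[
\dim(\mathcal E+\mathcal Lu)=e+d-r .
\]

Because $M(s)$ has maximal rank, $DM(s)[w]$ maps $\ker M(s)$ into the range of $M(s)$. Indeed, let $M(s)y_1,\ldots,M(s)y_m$ be a basis of the range and let $y\in\ker M(s)$. The vectors $M(s+tw)y_1,\ldots,M(s+tw)y_m$ and $t^{-1}M(s+tw)y$ are linearly dependent, and hence so are their limits as $t\to0$. Now take $\ell\in\mathcal L_0$, write $\ell u=DU[v]$, and apply this fact to $y=(v,\ell)$. We obtain
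\[
D^2U[w,v]-\ell\,DU[w]\in\mathcal E+\mathcal Lu\qquad\mbox{for all }w\in V .
\]
Thus $\ell\mathcal E\subset\mathcal G$ for every $\ell\in\mathcal L_0$.

Suppose that $r\ge2$. Since $\mathcal E$ is finite dimensional, there is a polynomial $P$ of largest degree with $Pu\in\mathcal E$, and $\deg P\ge1$. If $\ell\in\mathcal L_0$ is not constant, then $\ell Pu\notin\mathcal E+\mathcal Lu$. Otherwise $(\ell P-\ell')u\in\mathcal E$ for some $\ell'\in\mathcal L$, although $\ell P-\ell'$ has degree $\deg P+1$. Hence $\mathcal L_0Pu\subset\mathcal G$ has dimension $r-1$ modulo $\mathcal E+\mathcal Lu$. It follows, trivially so if $r=1$, that
\[
\dim\mathcal G\ge(e+d-r)+(r-1)=d+e-1 .
\]
With (\ref{eq:Gup}), this gives $k\ge d$, a contradiction.
\end{pf}

\begin{pf}{Proposition~\ref{pro:main}}
Take $\bar p$ with $\mathcal S_{\bar p}=\R^k$. Put $A=DF(\bar p)$ and let $Q$ be a right inverse of $A$. Since $A\bar p=0$, we can choose $J\ge1$ and $v_1,\ldots,v_J\in V_{\bar p}$ such that, with $\zeta_j=D^2F(\bar p)[v_j,v_j]/(2J)$, the linear map
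\[
L(\eta,\sigma)=2A[(\eta^\top z)\bar p]+\sum_{j=1}^J\sigma_j\zeta_j,\qquad \eta\in\{0\}\times\R^{d-1},\ \sigma\in\R^J,
\]
is onto $\R^k$.

\emph{Step 1: splitting a point along a level set.} For $\omega=(\beta,g,p)$ near $\bar\omega=(\bar\beta,\bar g,\bar p)$, let $v_j(\omega)$ be the projection of $v_j$ onto $\ker D_pT(\omega)$, defined as in (\ref{eq:proj}). For small $s\in\R^J$, consider the equations
\begin{align*}
T\{\beta,g,\ p\pm s_jv_j(\omega)+Q\chi_{j\pm}\}=\Phi\quad(j=1,\ldots,J),\qquad \sum_j(\chi_{j+}+\chi_{j-})=0,
\end{align*}
in the unknowns $\chi_{j\pm},\Phi\in\R^k$. At $(\omega,s)=(\bar\omega,0)$, their linearization in the unknowns is $(\chi_{j\pm}-\Phi,\sum\chi_{j\pm})$, which is invertible. So there is a local $C^3$ solution. At $s=0$, it is $\chi=0$ and $\Phi=T(\omega)$. Its first derivatives in $s$ vanish there, because $D_pT(\omega)[v_j(\omega)]=0$. Hence $\chi=O(|s|^2)$, uniformly for $\omega$ near $\bar\omega$.

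We have replaced $p$ by $2J$ points with average $p$ and a common summary $\Phi(\omega,s)$. Call this the $s$-split of $\omega$. Expanding the $2J$ equations and averaging them gives
\begin{align}
\Phi(\omega,s)=T(\omega)+\sum_js_j^2\zeta_j+O(\tau^3)\quad\mbox{if }\|\omega-\bar\omega\|+|s|=O(\tau). \label{eq:split}
\end{align}

\emph{Step 2: the first configuration.} For small $\tau>0$, put $g_\pm=\bar g+\log(1\pm\tau)$, $s^0=(\tau,\ldots,\tau)$ and $p_\pm=\bar p\pm Q\nu$, where $\nu\in\R^k$ solves
\begin{align}
\Phi(\bar\beta,g_+,p_+,s^0)=\Phi(\bar\beta,g_-,p_-,s^0). \label{eq:null}
\end{align}
At $\tau=0$, the value $\nu=0$ is a solution, and the difference of the two sides has derivative $2I$ in $\nu$. So there is a solution $\nu=O(\tau)$. The first configuration consists of the $s^0$-splits of $(\bar\beta,g_+,p_+)$ and $(\bar\beta,g_-,p_-)$.

\emph{Step 3: the second configuration.} For a vector $\delta=O(\tau^2)$, put
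\[
\beta'=\bar\beta-\delta,\qquad h=\tau^{-1}(\me^{\delta^\top z}-1)(\bar p+\tau Q\nu),\qquad p'_\pm=p_\pm\pm h .
\]
Then $p'_++p'_-=p_++p_-$ and
\[
(1+\tau)p'_++(1-\tau)p'_-=2\me^{\delta^\top z}(\bar p+\tau Q\nu)=\me^{\delta^\top z}\{(1+\tau)p_++(1-\tau)p_-\}.
\]
Split $(\beta',g_+,p'_+)$ with $s_j=\tau(1+\sigma_j)^{1/2}$, and split $(\beta',g_-,p'_-)$ with $s^0$. Splitting preserves averages, so (\ref{eq:match}) holds exactly. It remains to give the two splits the same summary, that is, to solve
\[
\Delta\equiv\Phi(\beta',g_+,p'_+,s)-\Phi(\beta',g_-,p'_-,s^0)=0 .
\]

Let $\delta=\kappa\tau^m\xi+\tau^3\eta$, where $0<\kappa\le1$, $\eta_1=0$, $|\eta|\le1$ and $|\sigma|\le1/2$. For (i), take $m=3$ and $\xi=(1,0,\ldots,0)^\top$. For (ii), take $m=2$ and a fixed $\xi$ such that
\[
A[(\xi^\top z)\bar p]=0,\qquad(\xi_1,\ldots,\xi_q)\ne0 .
\]
If $k<q$, such a $\xi$ exists in $\R^q\times\{0\}$. If $T$ is flat, then every $\zeta_j=0$, and the surjectivity of $L$ gives such a $\xi$ with $\xi_1=1$.

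In both cases, $h=\tau^{-1}(\delta^\top z)\bar p+O(\tau^3)$ and $\|h\|_\infty=O(\kappa\tau+\tau^2)$. Subtracting (\ref{eq:null}) and using (\ref{eq:split}), we find
\begin{align*}
\Delta&=2Ah+\tau^2\sum_j\sigma_j\zeta_j+O(|\delta|+\tau\|h\|_\infty+\tau^3)\\
&=\tau^2\{L(\eta,\sigma)+O(\kappa+\tau)\},
\end{align*}
uniformly in $(\kappa,\eta,\sigma)$. Let $L^-$ be a right inverse of $L$, and choose $\rho>0$ so that $(\eta,\sigma)=L^-y$ obeys the above bounds whenever $|y|\le\rho$. Fix $\kappa$ sufficiently small. For all small $\tau$, the continuous map $y\mapsto y-\tau^{-2}\Delta(L^-y)$ sends the ball $|y|\le\rho$ into itself. Brouwer's theorem gives a fixed point, at which $\Delta=0$.

All points constructed are within $O(\tau)$ of the pilot. In case (i), $\delta_1=\kappa\tau^3$. In case (ii), $|C\delta|\ge\kappa\tau^2|C\xi|/2$ for small $\tau$. Lemma~\ref{lem:mix}, with $\tau$ a small multiple of $\epsilon$, proves (i) and (ii). The last assertion follows because every neighborhood of a constant pilot contains a neighborhood of one for which $\mathcal S_{\bar p}=\R^k$.
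\end{pf}

\begin{pf}{Proposition~\ref{pro:upper}}
We begin with (ii). All bounds below are uniform over $\mathcal M(T,\epsilon)$. Let $K$ bound $\bar p_x$ and $1/\bar p_x$, and take $\epsilon\le1/(2K)$. The point $z_0$ is interior to the convex hull of the support, so $\int\me^{-t^\top(z-z_0)}\dif\mu\to\infty$ as $|t|\to\infty$. Hence $\theta$ and $H^{-1}$ are bounded on the convex set $\{1/(2K)\le p\le2K\}$. Implicit differentiation of $\int(z-z_0)\me^{-\theta^\top(z-z_0)}p\,\dif\mu=0$ gives the stated influence function and shows that $D\theta$ and $D^2\theta$ are bounded on this set. Moreover,
\begin{align}
\int\dot\theta_p\,p\,\dif\mu=0,\qquad\int\dot\theta_p\,z^\top p\,\dif\mu=I. \label{eq:ids}
\end{align}
By Taylor's theorem,
\[
E(W|Y=0,X)=\theta(\bar p_X)+D\theta(\bar p_X)[p_X-\bar p_X]=\theta(p_X)+O(\epsilon^2).
\]

Let $f$ be the population version of $\hat f$. The matrix $E\{(1-Y)b(X)b(X)^\top\}$ is uniformly positive definite. So (\ref{eq:working}) gives $f_j(x)=\theta_j(p_x)+O(\epsilon^2)$ for $j\le q$, uniformly in $x$. Therefore $W-f(X)=\dot\theta_{\bar p_X}(Z)+O(\epsilon)$, and
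\begin{align}
E\{W_j-f_j(X)|Y=0,X\}=\begin{cases}O(\epsilon^2),&j\le q,\\ O(\epsilon),&j>q.\end{cases} \label{eq:resid}
\end{align}
By (\ref{eq:model}), the population version of (\ref{eq:ee}) is
\[
\Psi(t)=E\big[(1-Y)\{\me^{(\beta-t)^\top Z+g(X)-\bar g(X)}-1\}\{W-f(X)\}\big].
\]
By (\ref{eq:resid}), $\Psi(\beta)=O(\epsilon^2)$ and its first $q$ components are $O(\epsilon^3)$. By (\ref{eq:ids}),
\begin{align}
D\Psi(t)=-\pi_0I+O(\epsilon+|t-\beta|), \label{eq:jac}
\end{align}
where $\pi_0=P(Y=0)$ is bounded away from zero.

Choose the ball $B$ about $\bar\beta$, and then $\epsilon_0$, so small that the remainder in (\ref{eq:jac}) has norm at most $\pi_0/2$ on $B$. Then $|\Psi(t)-\Psi(t')|\ge\pi_0|t-t'|/2$ on $B$. The map $t\mapsto t+\Psi(t)/\pi_0$ has Lipschitz constant $1/2$ and moves $\beta$ by $O(\epsilon^2)$. So, for small $\epsilon_0$, $\Psi$ has a root $t^*\in B$ with $t^*-\beta=O(\epsilon^2)$. Integrating (\ref{eq:jac}) gives $\pi_0(t^*-\beta)=\Psi(\beta)+O(\epsilon^3)$. Hence $t^*_j-\beta_j=O(\epsilon^3)$ for $j\le q$.

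Since $\hat\beta$ minimizes $|\Psi_n|$, we have $|\hat\beta-t^*|\le(4/\pi_0)\sup_B|\Psi_n-\Psi|$. This supremum has expectation $O(n^{-1/2})$. Indeed, the projected least-squares coefficients have expected error $O(n^{-1/2})$, because all variables are bounded and the population Gram matrix is uniformly nonsingular. Once $\hat f$ is replaced by $f$, what remains is the empirical process of a bounded class that is Lipschitz in $t\in B$, for which the same bound is standard. This proves (ii).

For (i), use $\hat f(X)=\theta(\bar p_X)$ in every component. The argument above then gives $t^*-\beta=O(\epsilon^2)$ without (\ref{eq:working}). For (iii), replace $W-\hat f(X)$ by $\bar\Sigma(X)^{-1}\{Z-\hat f(X)\}$, where $\bar\Sigma(x)$ is the covariance matrix of $\bar p_x$ and $\hat f$ is now the fit of $Z$ on $b(X)$ among the controls. Then (\ref{eq:jac}) still holds and $\Psi(\beta)=0$, so $t^*=\beta$.
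\end{pf}

For Proposition~\ref{pro:finite}, identify $\B$ with $\R^N$, with products and quotients taken coordinatewise. For a subspace $V$, let $V^\circ$ be its vectors with no zero coordinate. For a partition $\mathcal P$ of $\{1,\ldots,N\}$, let $V_{\mathcal P}$ be the vectors that are constant on its blocks. The following lemma is a form of the known relation between logarithmic forms and the Bergman fan of a matroid (Zharkov 2013). We include a direct proof.

\begin{lem} \label{lem:partition}
Let $V\subset\R^N$ have dimension $m\ge1$, and let $\Omega$ be an alternating $m$-linear form on $\R^N$ that is nonzero on $p^{-1}V$ for some $p\in V^\circ$. Then there is a partition $\mathcal P$ into $m$ blocks such that $\Omega$ is nonzero on $V_{\mathcal P}$, and $V_{\mathcal P}$ is a limit of subspaces $p^{-1}V$ with $p\in V^\circ$.
\end{lem}

\begin{pf}{Lemma~\ref{lem:partition}}
We use induction on $m$. If $m=1$, then $p^{-1}V$ consists of the constant vectors. Let $m>1$, and let $v_1,\ldots,v_m$ be a basis of $V$. Group the coordinates into classes of those proportional on $V$, and choose one coordinate $\ell_G$ from each class $G$. Expand $\Omega(v_1/p,\ldots,v_m/p)$ in $m\times m$ minors. A nonzero minor uses at most one coordinate from each class. Hence
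\[
\Omega(v_1/p,\ldots,v_m/p)=P(p)\Big/\prod_G\ell_G(p),
\]
where $P$ is a nonzero polynomial on $V$ of degree less than the number of classes. Some $\ell_G$ therefore does not divide $P$. Fix this $G$.

Put $V'=\{v\in V:\ell_G(v)=0\}$, viewed as a space of vectors indexed by the complement of $G$. None of these coordinates vanishes identically on $V'$, and neither does $P$. Changing the basis only rescales $P$, so assume that $\ell_G(v_1)=1$ and $v_2,\ldots,v_m\in V'$. For $p'\in V'^\circ$ and $p=p'+tv_1$, let $t\to0$. Then $tv_1/p$ tends to the indicator $1_G$, and $v_j/p$ tends to $v_j/p'$, extended by zero on $G$, for $j\ge2$. Thus
\[
p^{-1}V\to\R1_G\oplus p'^{-1}V',\qquad
\Omega(1_G,v_2/p',\ldots,v_m/p')=P(p')\Big/\prod_{G'\ne G}\ell_{G'}(p').
\]
The last expression is nonzero for some $p'\in V'^\circ$. Apply the induction hypothesis to $V'$ and $\Omega(1_G,\cdot)$, and add the block $G$.
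\end{pf}

\begin{pf}{Proposition~\ref{pro:finite}}
For (i), note that $k<k^*(C)\le d\le N-1$. A continuous map from a closed ball of dimension $N-1$ to $\R^k$ has a fiber of topological dimension at least $N-1-k$ (Hurewicz \& Wallman 1941, Theorem VI.7). Apply this to $T$ on a ball of densities within $\epsilon$ of $\bar p$. The fiber lies in no affine space of smaller dimension. So it contains $m=N-k$ linearly independent densities $p_1,\ldots,p_m$. Let $V$ be their span, and define
\[
\mathcal A=\{(\alpha+\delta^\top z^i)_{i\le N}:\alpha\in\R,\ \delta\in\R^d\}.
\]
An element of $\mathcal A$ determines $(\alpha,\delta)$. Let $\mathcal A_0$ be the subspace on which $C\delta=0$. The dimensions of $p^{-1}V\cap\mathcal A$ and $p^{-1}V\cap\mathcal A_0$ attain their minima over $V^\circ$ outside the zero set of a nonzero polynomial. Choose $p=\sum_ia_ip_i$, with all $a_i>0$, at which both minima are attained.

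We claim that $p^{-1}V\cap\mathcal A\not\subset\mathcal A_0$. Otherwise the two minima have a common value $r$. Take a complement of $p^{-1}V\cap\mathcal A$ in $\mathcal A$, and extend it to a complement of $p^{-1}V$ in $\R^N$, with basis $w_1,\ldots,w_k$. The form $\Omega(\cdot)=\det(\cdot,w_1,\ldots,w_k)$ is nonzero on $p^{-1}V$, and any $m$-dimensional space on which it is nonzero meets $\mathcal A$ in dimension at most $r$. For the partition given by Lemma~\ref{lem:partition}, it follows that
\[
\dim(V_{\mathcal P}\cap\mathcal A)\le r\le\dim(V_{\mathcal P}\cap\mathcal A_0),
\]
where the second inequality holds because the dimension of an intersection cannot fall in the limit. Hence $V_{\mathcal P}\cap\mathcal A\subset\mathcal A_0$. Join the points in each block by a tree. This uses $N-m=k$ pairs, and every $\delta$ orthogonal to their differences satisfies $C\delta=0$. So $k^*(C)\le k$, a contradiction. This proves the claim.

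Consider the map $\tilde p\mapsto\log\tilde p$ from the positive vectors in $V$ to the quotient space $\R^N/\mathcal A$. Its derivative has kernel $\{v\in V:v/\tilde p\in\mathcal A\}$, so its rank is constant near $p$. By the constant rank theorem and the claim, its fiber through $p$ contains a curve whose initial velocity $v$ has $v/p\notin\mathcal A_0$. Thus there are $\alpha$, $\delta$ and $a_i'$, arbitrarily close to $0$, $0$ and $a_i$, such that
\[
\me^{\alpha+\delta^\top z}\sum_ia_ip_i=\sum_ia_i'p_i,\qquad C\delta\ne0 .
\]
Take $\beta=\bar\beta+\delta$ with the pairs $(\bar g+\alpha,\,a_ip_i)$, and $\beta'=\bar\beta$ with the pairs $(\bar g+\log(a_i'/a_i),\,a_ip_i)$. These are configurations that satisfy (\ref{eq:match}). Lemma~\ref{lem:mix} proves (i).

For (ii), choose $k^*(C)$ pairs whose differences span the rows of $C$, and let $T$ consist of the corresponding functions (\ref{eq:pair}). If $f(X)$ is the function for the pair $(z^i,z^j)$, then (\ref{eq:joint}) gives
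\[
\beta^\top(z^i-z^j)=\log\frac{E[Y1\{Z=z^i\}\{1-f(X)\}]}{E[Y1\{Z=z^j\}f(X)]} .
\]
For small $\epsilon_0$, both expectations lie in a fixed compact subset of $(0,\infty)$. Estimate $f$ by projected least squares among the controls with $Z\in\{z^i,z^j\}$. Replace the expectations by sample means, truncated to a compact interval in $(0,\infty)$ containing this set. The expected error is $O(n^{-1/2})$ uniformly, and $C\beta$ is a fixed linear function of these quantities.
\end{pf}

\vspace{.15in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.05in}

\item Balakrishnan, S., Kennedy, E.H., and Wasserman, L. (2023) ``The fundamental limits of structure-agnostic functional estimation,'' arXiv:2305.04116.

\item Chen, H.Y. (2007) ``A semiparametric odds ratio model for measuring association,'' {\em Biometrics}, 63, 413--421.

\item Frongillo, R. and Kash, I.A. (2021) ``Elicitation complexity of statistical properties,'' {\em Biometrika}, 108, 857--879.

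\item Griffiths, P. and Harris, J. (1979) ``Algebraic geometry and local differential geometry,'' {\em Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 12, 355--452.

\item Hainmueller, J. (2012) ``Entropy balancing for causal effects,'' {\em Political Analysis}, 20, 25--46.

\item Hurewicz, W. and Wallman, H. (1941) {\em Dimension Theory}, Princeton University Press, Princeton.

\item Jin, J., Mackey, L., and Syrgkanis, V. (2025) ``It's hard to be normal: The impact of noise on structure-agnostic estimation,'' arXiv:2507.02275.

\item Jin, J. and Syrgkanis, V. (2025) ``Sharp structure-agnostic lower bounds for general linear functional estimation,'' arXiv:2512.17341.

\item Liu, M., Zhang, Y., and Zhou, D. (2021) ``Double/debiased machine learning for logistic partially linear model,'' {\em Econometrics Journal}, 24, 559--588.

\item Mackey, L., Syrgkanis, V., and Zadik, I. (2018) ``Orthogonal machine learning: Power and limitations,'' {\em Proceedings of the 35th International Conference on Machine Learning}.

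\item Robins, J.M. and Ritov, Y. (1997) ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' {\em Statistics in Medicine}, 16, 285--319.

\item Robins, J.M. and Rotnitzky, A. (2001) Comment on ``Inference for semiparametric models: Some questions and an answer,'' {\em Statistica Sinica}, 11, 920--936.

\item Tan, Z. (2019) ``On doubly robust estimation for logistic partially linear models,'' arXiv:1901.09138.

\item Tchetgen Tchetgen, E.J., Robins, J.M., and Rotnitzky, A. (2010) ``On doubly robust estimation in a semiparametric odds ratio model,'' {\em Biometrika}, 97, 171--180.

\item Ying, A. (2024) ``Deepening the understanding of double robustness geometrically,'' arXiv:2404.13960.

\item Young, E.H. and Shah, R.D. (2024) ``ROSE random forests for robust semiparametric efficient estimation,'' arXiv:2410.03471.

\item Zharkov, I. (2013) ``The Orlik--Solomon algebra and the Bergman fan of a matroid,'' {\em Journal of G\"okova Geometry Topology}, 7, 25--31.

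\end{description}

\end{document}
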